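# THE EXACT ORDER OF THE RECOVERY ERROR FOR RELAXED ALASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed analysis LASSO (RALASSO) couples a signal to its coefficients in a tight frame $D\in\mathbb R^{n\times p}$ through a quadratic penalty of weight $\rho$. H. Xu and S. Li (2020) proved that it recovers non-sparse signals stably when the sensing matrix $A$ has $D$-RIP constant $\delta_{2k}<0.3162$. Their error bound, like the earlier ones, contains a relaxation term $\lambda p/(\sqrt k\rho)$. Under the same hypotheses, we show that this term can be multiplied by $L/(L+\rho)$, where $L=\max\{1,\|A\|_2^2\}$, so that it decays quadratically in $\rho$. This follows from an error bound in which no ambient dimension appears, and which we prove to be optimal up to a constant factor. Hence RALASSO has the worst-case accuracy of the unrelaxed model exactly when $\rho\gtrsim\sqrt{Lp/k}$, whereas the known bounds require $\rho\gtrsim p/k$. For Gaussian noise and matrices with well-conditioned rows, we obtain a bound with no relaxation term, valid for every $\rho>0$. Finally, we show that no such improvement is possible under the robust $\ell_2$ $D$-null space property alone.

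## 1. Introduction

Compressed sensing [5, 6] studies the reconstruction of a signal $x\in\mathbb R^n$ from observations
$$b=Ax+w,$$
where $A\in\mathbb R^{m\times n}$ is known, $m$ is typically much smaller than $n$, and $w$ is noise. Many signals have few significant coefficients only when they are expanded in a redundant system.

**Definition 1.1** (tight frame). A matrix $D\in\mathbb R^{n\times p}$ is a tight frame if $DD^*=I$.

Let $(D^*x)_k$ keep the $k$ entries of $D^*x$ of largest magnitude, and put $\varepsilon_k(x)=\|D^*x-(D^*x)_k\|_1$. When $\varepsilon_k(x)$ is small, $x$ can be estimated by the analysis LASSO (ALASSO)
$$\min_{y\in\mathbb R^n}\ \tfrac12\|Ay-b\|_2^2+\lambda\|D^*y\|_1. \tag{1}$$
The standard hypothesis on $A$ is the following.

**Definition 1.2** ($D$-RIP [4]). The $D$-RIP constant $\delta_s$ of $A$ is the least $\delta\ge0$ such that
$$(1-\delta)\|Df\|_2^2\le\|ADf\|_2^2\le(1+\delta)\|Df\|_2^2$$
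for all $s$-sparse $f\in\mathbb R^p$.

The penalty in (1) has no simple proximal map in general. Tan, Eldar, Beck and Nehorai [11] therefore proposed the relaxed ALASSO (RALASSO)
$$\min_{y\in\mathbb R^n,\ z\in\mathbb R^p}\ F(y,z)=\tfrac12\|Ay-b\|_2^2+\lambda\|z\|_1+\tfrac\rho2\|z-D^*y\|_2^2, \tag{2}$$
where $\lambda,\rho>0$. The gradient of the smooth part of $F$ has Lipschitz constant between $2\rho$ and $2\rho+\|A\|_2^2$. A small $\rho$ thus allows long gradient steps, while a large $\rho$ keeps (2) close to (1). To choose $\rho$, one needs to know how much accuracy the relaxation costs.

ALASSO was analyzed under the $D$-RIP by Lin and Li [9], and RALASSO was analyzed in [11] under $\delta_{2k}<0.1907$. Xu and Li [14, Theorem 3.4] proved that if $\delta_{2k}<0.3162$ and $\|D^*A^*w\|_\infty\le\lambda/2$, then a solution $(\hat x,\hat z)$ of (2) satisfies
$$\|\hat x-x\|_2\le c_4\lambda\sqrt k+c_5\frac{\varepsilon_k(x)}{\sqrt k}+c_6\frac{\lambda p}{\sqrt k\rho}. \tag{3}$$
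The constants depend on $\delta_{2k}$, and $c_4$ also depends on $\|D^*D\|_{1,1}$.

Related work has concentrated on the constants and on the isometry condition. Shen, Han and Braverman [10] obtained constants free of $\|D^*D\|_{1,1}$. Ge et al. [7] treated unconstrained analysis models under $\delta_{tk}<\sqrt{(t-1)/(t+8)}$. Without frames or relaxation, the Cai–Zhang threshold $\sqrt{(t-1)/t}$ of [2] was reached for penalized estimators by Wang, Zhang and Wang [13]. R. Y. Zhang [15] recently obtained the sharp threshold of every order for the LASSO, together with the error $O(\lambda\sqrt k)$. To our knowledge, however, the last term of (3) has kept the same order since [11]. It arises because a loss of order $\lambda^2/\rho$ is charged to each of the $p$ coefficients, as is also done for the nonconvex model in [8].

In this paper we determine the true order of that term. We prove an error bound for (2) that does not involve $m$, $n$ or $p$, and we construct examples attaining it for all $\lambda$ and $\rho$. Under the hypotheses of (3), the correct relaxation term is
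$$\frac{L}{L+\rho}\cdot\frac{\lambda p}{\sqrt k\rho},\qquad L=\max\{1,\|A\|_2^2\}.$$
Without noise it is only $\lambda\sqrt kL/\rho$. With Gaussian noise it can be removed entirely for the usual sensing matrices.

## 2. Notations and organization

Throughout, $D\in\mathbb R^{n\times p}$ is a tight frame with columns $D_i$, and $1\le k\le n$. The restriction $k\le n$ is automatic if $m<n$ and $\delta_k<1$. The number $t>1$ is such that $tk$ is an integer. The pair $(\hat x,\hat z)$ is an arbitrary solution of (2) with $b=Ax+w$.

For an index set $S$, the vector $u_S$ equals $u$ on $S$ and vanishes elsewhere, and $\mathbf 1_S$ is the indicator vector. The coordinate vectors are $e_i$. We put
$$\|u\|_{(k)}=\max_{|S|\le k}\|u_S\|_2,$$
so that $\|u\|_{(k)}\le\sqrt k\|u\|_\infty$. The transpose, spectral norm and Frobenius norm of $A$ are $A^*$, $\|A\|_2$ and $\|A\|_F$. The symbol $\preceq$ denotes the semidefinite order.

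Section 3 states the results. Section 4 lists the supporting lemmas, proves the theorems, and then proves the lemmas.

## 3. Main results

Fix $t>1$, $0<\theta<1$ and $\delta$ such that
$$0<\delta<\sqrt{\frac{t-1}{t-1+\left(\frac{1+\theta}{1-\theta}\right)^2}}. \tag{4}$$
For $\theta=1/2$ this is the condition of [7]. If also $t=2$, it reads $\delta<1/\sqrt{10}$, which covers the condition of [14]. Every positive $\delta<\sqrt{(t-1)/t}$ satisfies (4) when $\theta$ is small enough. We do not claim these thresholds as new; our improvement is in the error bound. Define
$$\gamma=\frac{\delta}{\sqrt{(t-1)(1-\delta^2)}},\qquad \tau=\frac{2\sqrt{1+\delta}}{1-\delta^2},$$
$$K=\frac{\gamma+1/2}{1-\theta-(1+\theta)\gamma},\qquad K_0=\frac{\tau^2(1+(1+\theta)K)^2}{2K}. \tag{5}$$
Condition (4) says that the denominator of $K$ is positive.

**Theorem 3.1.** *Suppose that $\delta_{tk}\le\delta$, that $L\ge\max\{1,\|A\|_2^2\}$, and that $\|D^*A^*w\|_{(k)}\le\theta\lambda\sqrt k$. Then for all $x\in\mathbb R^n$ and all $\rho>0$,*
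$$\|\hat x-x\|_2\le\Big(K_0+\frac12\Big)\lambda\sqrt k\Big(1+\frac L\rho\Big)+2K\frac{\varepsilon_k(x)}{\sqrt k}+\frac{K+1}2\cdot\frac{L\|A^*w\|_2^2}{\rho(\rho+L)\lambda\sqrt k}. \tag{6}$$

The following form can be compared directly with (3).

**Corollary 3.2.** *Suppose that $\delta_{tk}\le\delta$ and $\|D^*A^*w\|_\infty\le\theta\lambda$. Let $L=\max\{1,\|A\|_2^2\}$. Then $L\le4n/k$, and*
$$\|\hat x-x\|_2\le C\left(\lambda\sqrt k+\frac{\varepsilon_k(x)}{\sqrt k}+\frac{L}{L+\rho}\cdot\frac{\lambda p}{\sqrt k\rho}\right), \tag{7}$$
*where $C$ depends only on $t,\delta,\theta$.*

With $t=2$ and $\theta=1/2$, the corollary applies under the hypotheses of [14, Theorem 3.4]. It multiplies the relaxation term in (3) by $L/(L+\rho)$, and its constant does not involve $\|D^*D\|_{1,1}$.

Next we show that (6) cannot be improved by more than a constant factor.

**Theorem 3.3.** *There are constants $c,C_0>0$, depending only on $t$ and $\delta$, with the following property. Suppose that*
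$$L\ge2,\qquad p\ge n\ge C_0kL,\qquad m\ge C_0\Big(k\log\frac{en}k+\frac nL\Big). \tag{8}$$
*Let $\lambda,\rho>0$, $\varepsilon\ge0$ and $0\le\eta\le\theta\lambda\sqrt p$. Then there exist a tight frame $D\in\mathbb R^{n\times p}$, a matrix $A\in\mathbb R^{m\times n}$, a signal $x$ and a noise vector $w$ with*
$$\delta_{tk}\le\delta,\quad \|A\|_2^2\le L,\quad \varepsilon_k(x)\le\varepsilon,\quad \|D^*A^*w\|_\infty\le\theta\lambda,\quad \|A^*w\|_2\le\eta,$$
*such that every solution of (2) satisfies*
$$\|\hat x-x\|_2\ge c\left(\lambda\sqrt k\Big(1+\frac L\rho\Big)+\frac\varepsilon{\sqrt k}+\frac{L\eta^2}{\rho(\rho+L)\lambda\sqrt k}\right). \tag{9}$$

**Remark 1.** By Lemma 4.4 below, $\delta_{tk}\le\delta$ forces $(1-\delta)n/m\le\|A\|_2^2\le4n/k$. So (8) covers every possible size of $\|A\|_2^2$ up to constants, at every redundancy, and with the usual number of measurements. The range of $\eta$ is also complete, because $\|A^*w\|_2=\|D^*A^*w\|_2\le\theta\lambda\sqrt p$.

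**Remark 2.** Taking $\eta=\theta\lambda\sqrt p$ shows that (7) is also optimal. Put $\rho_*=\sqrt{Lp/k}$. The last term of (7) equals $\lambda\sqrt k\,\rho_*^2/(\rho(\rho+L))$, and $L\le2\rho_*$. Hence the worst-case error on sparse signals is $O(\lambda\sqrt k)$ if and only if $\rho\gtrsim\rho_*$. When $\|A\|_2$ is bounded, this is the square root of the value $p/k$ required by (3).

For Gaussian noise more is true, particularly if $x$ is estimated by $D\hat z$.

**Theorem 3.4.** *Suppose that $\delta_{tk}\le\delta$ and $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Let the nonzero eigenvalues of $A^*A$ lie in $[\ell,L]$, where $\ell\ge0$ and $L\ge1$. For any $\rho>0$ put*
$$\kappa=\frac{\rho+L}{\rho+\ell},\qquad \lambda=\frac{6\sigma}\theta\cdot\frac\rho{\rho+\ell}\sqrt{\log\frac{ep}k}.$$
*Then with probability at least $1-2(k/(ep))^{2k}$, for all $x\in\mathbb R^n$,*
$$\|D\hat z-x\|_2\le\frac{6K_0}\theta\,\kappa\sigma\sqrt{k\log\frac{ep}k}+2K\frac{\varepsilon_k(x)}{\sqrt k}, \tag{10}$$
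$$\|\hat x-x\|_2\le\Big(\frac{6K_0}\theta+2\Big)\kappa\sigma\sqrt{k\log\frac{ep}k}+2K\frac{\varepsilon_k(x)}{\sqrt k}+\frac{\sigma\sqrt{2n}}{\rho+\ell}. \tag{11}$$

In comparison, [14, Theorem 3.5] requires $\delta_{2k}<0.3162$ and has the relaxation term $\sigma p\sqrt{\log p}/(\sqrt k\rho)$. With a suitable $\theta$, Theorem 3.4 allows any $\delta_{2k}<1/\sqrt2$, and $p$ enters only through $\log(ep/k)$.

**Remark 3.** We have $\kappa\le2$ whenever $\rho\ge L$. If $\ell>0$, we also have $\kappa\le L/\ell$ for every $\rho$. Two standard cases are the following.

- If $AA^*=(n/m)I$, as for subsampled orthogonal transforms, then $\kappa=1$.
- If $A$ has independent $\mathcal N(0,1/m)$ entries and $m\le n/16$, Lemma 4.2(ii) permits $\ell=n/(4m)$ and $L=9n/(4m)$ with probability at least $1-2e^{-n/32}$. Then $\kappa\le9$.

In both cases (10) has no relaxation term, however small $\rho$ is. The same holds for (11) if $m^2\lesssim nk\log(ep/k)$. For $D=I$ and $k$ small relative to $p$, the resulting rate is minimax optimal [3].

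Xu and Li [14, Theorem 3.2] also obtained a bound of the form (3) under the robust $\ell_2$ $D$-null space property with constants $(\beta_0,\gamma_0)$, which means that
$$\|D^*y\|_{(k)}\le\beta_0\|Ay\|_2+\gamma_0\frac{\|D^*y\|_1}{\sqrt k}\qquad\text{for all }y\in\mathbb R^n. \tag{12}$$
Under this weaker hypothesis their relaxation term is optimal, even without noise and with $\|A\|_2=1$. Thus the two hypotheses lead to different orders of error.

**Proposition 3.5.** *Let $0<\gamma_0<1/4$, let $k$ be even, and suppose that $k\le n<p$ and $p-k\ge k/\gamma_0$. There are a tight frame $D\in\mathbb R^{n\times p}$ and a matrix $A$ with $AA^*=I$ that satisfy (12) with $\beta_0=1$ and have the following property. For all $\lambda,\rho>0$ there is an $x$ with $\varepsilon_k(x)=0$ such that, for $w=0$,*
$$\|\hat x-x\|_2\ge\frac{\gamma_0^2}8\cdot\frac{\lambda(p-k)}{\sqrt k\rho}.$$

## 4. Proofs

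We use the matrices
$$P=I-D^*D,\quad \Phi=\begin{pmatrix}AD\\P\end{pmatrix},\quad W=(I+AA^*/\rho)^{-1},\quad R=(A^*A+\rho I)^{-1}A^*,$$
and the abbreviation $B=\lambda\sqrt k(1+L/\rho)$. Note that $D^*$ is an isometry, $P$ is an orthogonal projection, $PD^*=0$, and $\|u\|_2^2=\|Du\|_2^2+\|Pu\|_2^2$.

The proofs in [11, 14] estimate $D^*(\hat x-x)$. We estimate $\hat z-D^*x$ instead. This vector need not lie in the range of $D^*$, so (12) does not apply to it, but the $D$-RIP still controls it.

### 4.1. Supporting lemmas

The first two lemmas are quoted from the literature.

**Lemma 4.1** ([2]). *Let $s$ be a positive integer and $\alpha>0$. If $\|r\|_\infty\le\alpha$ and $\|r\|_1\le s\alpha$, then $r$ is a convex combination of $s$-sparse vectors $r_i$ with $\operatorname{supp}r_i\subseteq\operatorname{supp}r$ and $\|r_i\|_\infty\le\alpha$.*

**Lemma 4.2** ([12, Proposition 5.34 and Corollary 5.35]). *Let $s\ge0$.*

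*(i) If $\xi$ is a standard Gaussian vector and $\varphi$ is $M$-Lipschitz, then $\mathbb P(\varphi(\xi)>\mathbb E\varphi(\xi)+Ms)\le e^{-s^2/2}$.*

*(ii) Let $Z$ be a $d_1\times d_2$ matrix with independent standard Gaussian entries. With probability at least $1-2e^{-s^2/2}$, all unit vectors $y$ satisfy $\big|\|Zy\|_2-\sqrt{d_1}\big|\le\sqrt{d_2}+s$.*

The next lemma applies the argument of [2], in the form used in [13], to $\Phi$. The passage from $A$ to $\Phi$ is known; see for example [8, Proposition 1].

**Lemma 4.3.** *If $\delta_{tk}\le\delta$, then for all $u\in\mathbb R^p$ and $|S|\le k$,*
$$\|u_S\|_2\le\tau\|\Phi u\|_2+\gamma\|u_{S^c}\|_1/\sqrt k.$$

**Lemma 4.4.** *If $\delta_k\le\delta$, then $(1-\delta)n\le\|A\|_F^2\le(1+\delta)n$ and $(1-\delta)n/m\le\|A\|_2^2\le4n/k$.*

The partial minimization in the next lemma is taken from the SR3 framework of Zheng et al. [16]. That paper also suggests using the auxiliary variable as the estimator and rescaling $\lambda$.

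**Lemma 4.5.** *Problem (2) has a solution. For every solution, $u=\hat z-D^*x$ minimizes*
$$\tfrac12Q(u)-\langle Ww,ADu\rangle+\lambda\|D^*x+u\|_1,\qquad Q(u)=\|W^{1/2}ADu\|_2^2+\rho\|Pu\|_2^2, \tag{13}$$
*and*
$$\|D\hat z-x\|_2\le\|u\|_2,\qquad \|\hat x-x-Rw\|_2\le\|u\|_2. \tag{14}$$

Both upper bounds come from the following estimate, with different splittings of the noise.

**Lemma 4.6.** *Let $\delta_{tk}\le\delta$ and $L\ge\max\{1,\|A\|_2^2\}$. Suppose that $Ww=w_1+W^{1/2}w_2$, where $\|D^*A^*w_1\|_{(k)}\le\theta\lambda\sqrt k$. Then*
$$\|\hat z-D^*x\|_2\le K_0B+2K\frac{\varepsilon_k(x)}{\sqrt k}+\frac K2\cdot\frac{\|w_2\|_2^2}{\lambda\sqrt k}.$$

The last two lemmas serve the lower bounds.

**Lemma 4.7.** *Let $\bar x\in\mathbb R^n$, $v\in\mathbb R^p$ and $\bar z=D^*\bar x-(\lambda/\rho)v$. Suppose that*
$$\|v\|_\infty\le1,\qquad \langle v,\bar z\rangle=\|\bar z\|_1,\qquad A^*(A\bar x-b)+\lambda Dv=0.$$
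*Then $(\bar x,\bar z)$ solves (2). For any solution, $\Delta=\hat x-\bar x$ satisfies $A\Delta=0$, and $(D^*\Delta)_i=0$ whenever $|v_i|<1$.*

**Lemma 4.8.** *There is $C_0=C_0(t,\delta)\ge128t/\delta^2$ such that the following holds under (8). Let $1\le n_1\le n/2$ and $J=\{1,\dots,n_1\}$. Let $G$ be a positive semidefinite $2\times2$ matrix with $\|G\|_2\le L$ and*
$$|\langle\xi,(G-I)\xi\rangle|\le\frac\delta2\quad\text{whenever}\quad \xi_1^2\le\min\Big\{1,\frac{tk}{n_1}\Big\},\quad L\xi_2^2\le\frac{\delta^2}{64}. \tag{15}$$
*Then there are a tight frame $D\in\mathbb R^{n\times p}$, a matrix $A\in\mathbb R^{m\times n}$, and a matrix $U=(a_1,a_2)\in\mathbb R^{n\times2}$ with orthonormal columns such that:*

*(a) $\delta_{tk}\le\delta$, $\|A\|_2^2\le L$ and $A^*AU=UG$;*

*(b) $D^*a_1=\mathbf 1_J/\sqrt{n_1}$, the vector $D^*a_2$ vanishes on $J$, and $\|D^*a_2\|_\infty\le2/\sqrt p$.*

### 4.2. Proof of main theorems and corollaries

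#### 4.2.1. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* The identity $W(I+AA^*/\rho)=I$ gives
$$Ww=w+W^{1/2}w_2,\qquad w_2=-\rho^{-1}W^{1/2}A\,(A^*w).$$
The eigenvalues of $A^*WA$ are $\rho\mu/(\rho+\mu)$, where $\mu\in[0,L]$ runs over the eigenvalues of $A^*A$. Hence $\|W^{1/2}A\|_2^2\le\rho L/(\rho+L)$, and
$$\frac{\|w_2\|_2^2}{\lambda\sqrt k}\le N:=\frac{L\|A^*w\|_2^2}{\rho(\rho+L)\lambda\sqrt k}.$$
Lemma 4.6 with $w_1=w$, together with (14), yields
$$\|\hat x-x\|_2\le K_0B+2K\frac{\varepsilon_k(x)}{\sqrt k}+\frac K2N+\|Rw\|_2.$$
Since $BN=L\|A^*w\|_2^2/\rho^2$ and $L\ge1$,
$$\|Rw\|_2\le\|A^*w\|_2/\rho\le\sqrt{BN}\le(B+N)/2.$$
This proves (6). ∎

*Proof of Corollary 3.2.* Lemma 4.4 and $k\le n$ give $L\le4n/k\le4p/k$. Therefore
$$\frac L\rho=\frac L{L+\rho}\Big(1+\frac L\rho\Big)\le1+\frac L{L+\rho}\cdot\frac{4p}{k\rho}.$$
Also $\|A^*w\|_2^2=\|D^*A^*w\|_2^2\le\theta^2\lambda^2p$. Substituting both estimates into (6) gives (7). ∎

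#### 4.2.2. A proof of Theorem 3.3

*Proof.* Take $C_0$ from Lemma 4.8, and put
$$\nu=\sqrt{5t/\delta},\qquad N=\frac{L\eta^2}{\rho(\rho+L)\lambda\sqrt k}.$$
We give one example for each term of (9).

*Example 1: error at least $B/2$.* Let $n_1=k$, $q=(1,\sqrt{L-1})^*$ and $G=qq^*$. Then $\|G\|_2=L$. For $\xi$ as in (15),
$$|\langle\xi,(G-I)\xi\rangle|\le2\sqrt{L-1}\,|\xi_1\xi_2|+(L-2)\xi_2^2\le\frac\delta4+\frac{\delta^2}{64}\le\frac\delta2.$$
Take $D,A,U$ from Lemma 4.8. With $\beta=\lambda\sqrt k$, set
$$x=2Ba_1,\qquad w=0,\qquad \bar x=Ba_1+\frac\beta\rho Uq,\qquad \lambda v=\beta D^*Uq.$$
Then $\varepsilon_k(x)=0$, and $\bar z=BD^*a_1$ is positive on $J$ and zero elsewhere. We have $v_i=1$ on $J$ and $|v_i|\le2\sqrt{kL/p}<1$ off $J$. Moreover,
$$A^*A(\bar x-x)=\Big(-B+\frac{\beta L}\rho\Big)Uq=-\beta Uq=-\lambda Dv.$$
By Lemma 4.7, any solution has $A\Delta=0$, with $D^*\Delta$ supported on $J$. Since $\Delta=D(D^*\Delta)$, the $D$-RIP forces $\Delta=0$. As $L\ge2$,
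$$\|\hat x-x\|_2\ge|\langle a_1,\bar x-x\rangle|=B-\beta/\rho\ge B/2.$$

In the other two examples we take $n_1=\lceil4tk/\delta\rceil$, so that $n_1\le\nu^2k\le n/2$. With this choice, Lemma 4.8 applies to every $G$ with $0\preceq G\preceq\operatorname{diag}(2,L)$. Indeed, $\|G\|_2\le L$, and for $\xi$ as in (15),
$$|\langle\xi,(G-I)\xi\rangle|\le\xi_1^2+L\xi_2^2\le\frac\delta4+\frac{\delta^2}{64}\le\frac\delta2.$$

*Example 2: error at least $\varepsilon/(\nu\sqrt k)$.* Let $G=\operatorname{diag}(0,1)$, so that $Aa_1=0$. Take $x=\varepsilon a_1/\sqrt{n_1}$ and $w=0$. Then $\varepsilon_k(x)\le\|D^*x\|_1=\varepsilon$ and $b=0$. The only solution of (2) is $(0,0)$, and its error is $\varepsilon/\sqrt{n_1}\ge\varepsilon/(\nu\sqrt k)$.

*Example 3: error at least $N/(196\nu)$, provided that $N\ge196\nu^2B$.* Put
$$\beta=\lambda\sqrt{n_1},\qquad d=\min\{\rho,L/2\},\qquad h_2=\frac{2\eta}{4\rho+3d},\qquad h_1=\frac{dh_2^2}{8\beta}.$$
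We have $h_2\ge2\eta/(7\rho)$, $d\ge\rho L/(2(\rho+L))$ and $\beta\le\nu\lambda\sqrt k$. Hence
$$h_1\ge\frac{d\eta^2}{98\beta\rho^2}\ge\frac N{196\nu}\ge\nu B\ge\beta\Big(1+\frac1\rho\Big). \tag{16}$$
Let $h=(h_1,h_2)^*$ and
$$G=\begin{pmatrix}\beta/h_1&-2\beta/h_2\\-2\beta/h_2&d\end{pmatrix}.$$
Its diagonal is positive and $\det G=4\beta^2/h_2^2$, so $G$ is positive definite. Reversing the sign of the off-diagonal entries preserves this property. Together with (16), this gives
$$G\preceq2\operatorname{diag}(\beta/h_1,d)\preceq\operatorname{diag}(2,L).$$
Direct multiplication shows that
$$Gh=\big(-\beta,\ \tfrac34dh_2\big)^*=\big(-\beta,\ \tfrac\eta2-\rho h_2\big)^*. \tag{17}$$

Take $D,A,U$ from Lemma 4.8, and let $x=0$ and $w=AUG^{-1}(0,\eta/2)^*$. Then $A^*w=(\eta/2)a_2$. Thus $\|A^*w\|_2\le\eta$ and $\|D^*A^*w\|_\infty\le\eta/\sqrt p\le\theta\lambda$. Set
$$\bar x=Uh,\qquad \lambda v=D^*(\beta a_1+\rho h_2a_2).$$
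Then $v_i=1$ on $J$. Off $J$ we have $|v_i|\le\theta$, because $\rho h_2\le\eta/2$. By (16), the vector $\bar z=(h_1-\beta/\rho)D^*a_1$ is positive on $J$ and zero elsewhere. By (17),
$$A^*(A\bar x-b)+\lambda Dv=U\big(Gh-(0,\eta/2)^*+(\beta,\rho h_2)^*\big)=0.$$
Lemma 4.7 shows that any solution has $A\Delta=0$. Hence $GU^*\Delta=U^*A^*A\Delta=0$, and so $U^*\Delta=0$. Therefore
$$\|\hat x-x\|_2\ge\langle a_1,\hat x\rangle=h_1\ge N/(196\nu).$$

If $N<196\nu^2B$, Example 1 already has error at least $N/(392\nu^2)$. In every case, then, one of the examples has error at least $\max\{B,\varepsilon/\sqrt k,N\}/(392\nu^2)$. This proves (9) with $c=1/(1176\nu^2)$. ∎

#### 4.2.3. A proof of Theorem 3.4

*Proof.* Put
$$g=D^*A^*Ww,\qquad s=\frac{\sqrt2\,\sigma\rho}{\rho+\ell},\qquad \Lambda=k\log\frac{ep}k.$$
On the range of $A$, the matrix $W$ has norm at most $\rho/(\rho+\ell)$. By the $D$-RIP, $\sigma\|WADf\|_2\le s$ for every $k$-sparse unit vector $f$. Thus each $g_i$ is a centered Gaussian variable with variance at most $s^2$. Also, $\|g\|_{(k)}$ is the maximum of $\langle w,WADf\rangle$ over such $f$, so it is an $s$-Lipschitz function of $w/\sigma$.

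As in [1], two applications of Jensen's inequality give
$$\exp\Big(\frac{\mathbb E\|g\|_{(k)}^2}{4s^2k}\Big)\le\frac1k\sum_{i=1}^p\mathbb E\exp\Big(\frac{g_i^2}{4s^2}\Big)\le\frac{\sqrt2\,p}k.$$
Hence $\mathbb E\|g\|_{(k)}\le2s\sqrt\Lambda$. By Lemma 4.2(i), with probability at least $1-e^{-2\Lambda}$,
$$\|g\|_{(k)}\le4s\sqrt\Lambda\le\theta\lambda\sqrt k.$$
On this event, which does not depend on $x$, apply Lemma 4.6 with $w_1=Ww$ and $w_2=0$. Since $B=(6/\theta)\kappa\sigma\sqrt\Lambda$, the right-hand side of (10) bounds $\|\hat z-D^*x\|_2$. Now (14) gives (10).

By Lemma 4.4, $\mathbb E\|A^*w\|_2\le\sigma\sqrt{2n}$. By Lemma 4.2(i), with probability at least $1-e^{-2\Lambda}$ we have $\|A^*w\|_2\le\sigma\sqrt{2n}+2\sigma\sqrt{L\Lambda}$. The vector $A^*w$ lies in the range of $A^*A$, and $\sqrt L\le\rho+L$. So on this event
$$\|Rw\|_2\le\frac{\|A^*w\|_2}{\rho+\ell}\le\frac{\sigma\sqrt{2n}}{\rho+\ell}+2\kappa\sigma\sqrt\Lambda.$$
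Inequality (11) follows from (14) and a union bound. ∎

#### 4.2.4. A proof of Proposition 3.5

*Proof.* Split $T=\{1,\dots,k\}$ into halves $T_1,T_2$, and put $\alpha=2k/(\gamma_0(p-k))\le2$. In $\mathbb R^p$, let $f$ be the unit vector in the direction of $2\cdot\mathbf 1_{T_1}+\mathbf 1_{T_2}$, and let
$$g=\mathbf 1_{T_1}-2\cdot\mathbf 1_{T_2}+\alpha\mathbf 1_{T^c}.$$
Then $f\perp g$. Let the first two columns of $D^*$ be $f$ and $g/\|g\|_2$. Choose the other $n-2\le p-3$ columns orthonormal and orthogonal to $\mathbf 1_{T_1},\mathbf 1_{T_2},\mathbf 1_{T^c}$. Let $A\in\mathbb R^{(n-1)\times n}$ delete the second coordinate.

For $y\in\mathbb R^n$ we can write $D^*y=y'+sg$ with $\|y'\|_2=\|Ay\|_2$ and $y'\perp\mathbf 1_{T^c}$. Thus
$$\|D^*y\|_{(k)}\le\|Ay\|_2+2|s|\sqrt k,\qquad \|D^*y\|_1\ge|\langle\mathbf 1_{T^c},D^*y\rangle|=2|s|k/\gamma_0.$$
This proves (12) with $\beta_0=1$.

Let $v=\mathbf 1_T+(\gamma_0/4)\mathbf 1_{T^c}$. Then $\langle v,g\rangle=-k/2+k/2=0$, so $Dv=\|f\|_1e_1$. For $M>0$ put
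$$s_0=\frac{\gamma_0\lambda}{4\alpha\rho},\qquad \bar x=Me_1+s_0\|g\|_2e_2,\qquad x=(M+\lambda\|f\|_1)e_1.$$
Then $\varepsilon_k(x)=0$ and $A^*A(\bar x-x)=-\lambda Dv$. The vector $\bar z=Mf+s_0g-(\lambda/\rho)v$ vanishes on $T^c$, and it is positive on $T$ once $M$ is large.

By Lemma 4.7, for any solution the vector $D^*\Delta$ is a multiple of $g$ that vanishes on $T^c$. Hence $\hat x=\bar x$, and
$$\|\hat x-x\|_2\ge s_0\|g\|_2\ge s_0\sqrt k=\frac{\gamma_0^2\lambda(p-k)}{8\sqrt k\rho}.\qquad ∎$$

### 4.3. Proof of lemmas

#### 4.3.1. A proof of Lemma 4.3

*Proof.* For $tk$-sparse $f$,
$$\big|\|\Phi f\|_2^2-\|f\|_2^2\big|=\big|\|ADf\|_2^2-\|Df\|_2^2\big|\le\delta\|f\|_2^2. \tag{18}$$
If $u_{S^c}=0$, the claim follows from (18) and $\tau\ge(1-\delta)^{-1/2}$. Otherwise put
$$s=(t-1)k,\qquad \alpha=\|u_{S^c}\|_1/s,\qquad S_1=\{i\notin S:|u_i|>\alpha\}.$$
Then $|S_1|<s$. Write $u=a+r$ with $a=u_{S\cup S_1}$. We have $\|r\|_\infty\le\alpha$ and $\|r\|_1\le(s-|S_1|)\alpha$.

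By Lemma 4.1, $r$ is a convex combination of $(s-|S_1|)$-sparse vectors $r_i$ whose supports are disjoint from that of $a$, with $\|r_i\|_2^2\le s\alpha^2$. Every linear combination of $a$ and one $r_i$ is $tk$-sparse. So (18) gives
$$\begin{aligned}4\delta\langle\Phi a,\Phi(a+r_i)\rangle&=\|\Phi((1+\delta)a+\delta r_i)\|_2^2-\|\Phi((1-\delta)a-\delta r_i)\|_2^2\\&\ge2\delta(1-\delta^2)\|a\|_2^2-2\delta^3s\alpha^2.\end{aligned}$$
Average over $i$ and use $\|\Phi a\|_2\le\sqrt{1+\delta}\|a\|_2$. This yields
$$\|a\|_2^2\le\tau\|\Phi u\|_2\|a\|_2+\gamma^2\|u_{S^c}\|_1^2/k.$$
Hence $\|u_S\|_2\le\|a\|_2\le\tau\|\Phi u\|_2+\gamma\|u_{S^c}\|_1/\sqrt k$. ∎

#### 4.3.2. A proof of Lemma 4.4

*Proof.* We have $\sum_i\|D_i\|_2^2=n$ and $\|A\|_F^2=\sum_i\|AD_i\|_2^2$. The $D$-RIP gives the bounds on $\|A\|_F^2$. The lower bound on $\|A\|_2^2$ follows from $\|A\|_F^2\le m\|A\|_2^2$.

For the upper bound we use Maurey's sampling argument. Fix a unit vector $y$. For $D_i\ne0$, let the random vector $\zeta$ take the value $n\langle y,D_i\rangle D_i/\|D_i\|_2^2$ with probability $\|D_i\|_2^2/n$. Then $\mathbb E\zeta=y$ and $\mathbb E\|\zeta\|_2^2=n$. The mean $\bar\zeta$ of $k$ independent copies is a combination of at most $k$ columns of $D$. Therefore
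$$\|Ay\|_2^2\le\mathbb E\|A\bar\zeta\|_2^2\le(1+\delta)\mathbb E\|\bar\zeta\|_2^2=(1+\delta)\Big(1+\frac{n-1}k\Big)\le\frac{4n}k.\qquad ∎$$

#### 4.3.3. A proof of Lemma 4.5

*Proof.* We have $\|z-D^*y\|_2^2=\|Dz-y\|_2^2+\|Pz\|_2^2$. For fixed $z$, minimizing $F$ over $y$ is therefore a ridge regression, with unique solution $y=Dz+R(b-ADz)$. Since $I-AR=W$, the minimum value is
$$\tfrac12\|W^{1/2}(ADz-b)\|_2^2+\tfrac\rho2\|Pz\|_2^2+\lambda\|z\|_1.$$
This function of $z$ is continuous and coercive, so (2) has a solution.

For $z=D^*x+u$ we have $ADz-b=ADu-w$ and $Pz=Pu$. This gives (13) up to an additive constant. Finally, $D\hat z-x=Du$ and
$$\hat x-x-Rw=(I-RA)Du=\rho(A^*A+\rho I)^{-1}Du.$$
Both vectors have norm at most $\|u\|_2$. ∎

#### 4.3.4. A proof of Lemma 4.6

*Proof.* Let $u=\hat z-D^*x$. Compare the values of (13) at $u$ and at $su$ for $0<s<1$. Use convexity of the $\ell_1$ norm, divide by $1-s$, and let $s\to1$. We get
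$$Q(u)\le\langle Ww,ADu\rangle+\lambda\big(\|D^*x\|_1-\|D^*x+u\|_1\big). \tag{19}$$
Let $S$ and $T$ index the $k$ entries of largest magnitude of $u$ and of $D^*x$, respectively. Put
$$X=\|u_S\|_2,\qquad Y=\|u_{S^c}\|_1/\sqrt k,\qquad Z=\|\Phi u\|_2.$$
The triangle inequality and the choice of $S$ give
$$\|D^*x\|_1-\|D^*x+u\|_1\le\|u_T\|_1-\|u_{T^c}\|_1+2\varepsilon_k(x)\le\sqrt k(X-Y)+2\varepsilon_k(x).$$

Let $g=D^*A^*w_1$. Apart from its $k$ largest entries, all entries of $g$ have magnitude at most $\|g\|_{(k)}/\sqrt k$. By the rearrangement and Cauchy–Schwarz inequalities, $\langle g,u\rangle\le\|g\|_{(k)}(X+Y)$. Consequently,
$$\langle Ww,ADu\rangle=\langle g,u\rangle+\langle w_2,W^{1/2}ADu\rangle\le\theta\lambda\sqrt k(X+Y)+\tfrac12\|w_2\|_2^2+\tfrac12Q(u).$$
Next, $W\succeq\frac\rho{\rho+L}I$, and $\rho\ge\frac\rho{\rho+L}$ because $L\ge1$. Thus $Q(u)\ge Z^2/(1+L/\rho)$. Inserting these estimates into (19) gives
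$$\frac{Z^2}{2B}+(1-\theta)Y\le(1+\theta)X+H,\qquad H=\frac{2\varepsilon_k(x)}{\sqrt k}+\frac{\|w_2\|_2^2}{2\lambda\sqrt k}.$$
Lemma 4.3 says that $X\le\tau Z+\gamma Y$. By the definition of $K$, it follows that
$$\Big(\gamma+\frac12\Big)Y\le K\Big((1+\theta)\tau Z-\frac{Z^2}{2B}+H\Big).$$

Finally, $\|u_{S^c}\|_2^2\le\|u_{S^c}\|_\infty\|u_{S^c}\|_1\le XY$, so $\|u\|_2\le X+Y/2$. Therefore
$$\|u\|_2\le\tau Z+\Big(\gamma+\frac12\Big)Y\le\tau\big(1+(1+\theta)K\big)Z-\frac{KZ^2}{2B}+KH\le K_0B+KH.$$
The last step maximizes the quadratic in $Z$. ∎

#### 4.3.5. A proof of Lemma 4.7

*Proof.* Expanding the squares and using the hypotheses, we find for all $\Delta\in\mathbb R^n$ and $\zeta\in\mathbb R^p$ that
$$F(\bar x+\Delta,\bar z+\zeta)-F(\bar x,\bar z)=\tfrac12\|A\Delta\|_2^2+\tfrac\rho2\|\zeta-D^*\Delta\|_2^2+\lambda\big(\|\bar z+\zeta\|_1-\langle v,\bar z+\zeta\rangle\big).$$
The three terms are nonnegative, so $(\bar x,\bar z)$ is a solution. At any solution all three vanish. Then $A\Delta=0$ and $\zeta=D^*\Delta$. If $|v_i|<1$, both $\bar z_i$ and $\bar z_i+\zeta_i$ are zero, so $\zeta_i=0$. ∎

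#### 4.3.6. A proof of Lemma 4.8

*Proof.* Let $n_2=n-n_1\ge n/2$. In $\mathbb R^n$ put $a_1=\mathbf 1_J/\sqrt{n_1}$, $a_2=\mathbf 1_{J^c}/\sqrt{n_2}$ and $\Pi=I-UU^*$.

*The frame.* For $n_1<i\le n$, choose integers $r_i\ge\lfloor(p-n_1)/n_2\rfloor\ge1$ with sum $p-n_1$. Let the columns of $D$ be $e_1,\dots,e_{n_1}$, followed by $r_i$ copies of $e_i/\sqrt{r_i}$ for each $i>n_1$. Then $DD^*=I$. The nonzero entries of $D^*a_2$ are $(r_in_2)^{-1/2}$, and $r_in_2\ge(p-n_1)/2\ge p/4$. This proves (b). Moreover, $Df$ is $tk$-sparse whenever $f$ is.

*The matrix.* Let $m'=m-2\ge m/2$. We first find $\Gamma\in\mathbb R^{m'\times n}$ such that
$$\|\Gamma\|_2^2\le L,\qquad \big|\|\Gamma\Pi y\|_2^2-\|\Pi y\|_2^2\big|\le\tfrac\delta2\|\Pi y\|_2^2\quad\text{for all }tk\text{-sparse }y. \tag{20}$$
We use the standard union bound. Let $\Gamma$ have independent $\mathcal N(0,1/m')$ entries. The vectors $\Pi y$ lie in at most $(en/k)^{tk}$ subspaces of dimension at most $tk$. For large $C_0$ we have $\sqrt{tk}\le\delta\sqrt{m'}/12$. Apply Lemma 4.2(ii) on each subspace with $s=\delta\sqrt{m'}/12$. Then $\Gamma$ preserves norms within a factor $1\pm\delta/6$ on all of them, except with probability at most
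$$2(en/k)^{tk}e^{-\delta^2m'/288}.$$
By (8), this is less than $1/2$ for large $C_0$. Outside this event the second part of (20) holds.

Lemma 4.2(ii) with $s=2\sqrt n$ also shows that, except with probability $2e^{-2n}<1/2$,
$$\|\Gamma\|_2\le1+3\sqrt{n/m'}\le\sqrt{L/2}+3\sqrt{2L/C_0}\le\sqrt L,$$
again for large $C_0$. So a matrix satisfying (20) exists.

Now define
$$A=\begin{pmatrix}G^{1/2}U^*\\ \Gamma\Pi\end{pmatrix},\qquad\text{so that}\qquad A^*A=UGU^*+\Pi\Gamma^*\Gamma\Pi.$$
The two summands act on orthogonal subspaces. Hence $A^*AU=UG$ and $\|A\|_2^2\le L$.

Let $y$ be a $tk$-sparse unit vector and $\xi=U^*y$. By the Cauchy–Schwarz inequality, $\xi_1^2\le\min\{1,tk/n_1\}$ and $L\xi_2^2\le2tkL/n\le\delta^2/64$. By (15) and (20),
$$\big|\|Ay\|_2^2-1\big|\le|\langle\xi,(G-I)\xi\rangle|+\big|\|\Gamma\Pi y\|_2^2-\|\Pi y\|_2^2\big|\le\delta.$$
Since $D$ maps $tk$-sparse vectors to $tk$-sparse vectors, $\delta_{tk}\le\delta$. This proves (a). ∎
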